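\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Nearly Optimal Sparse Coarse Spaces for Eigenvalue Problems with Symmetric M-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
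The coarse space of an algebraic multigrid eigensolver should have a sparse basis and should
approximate the low eigenvectors in the energy norm. We determine, up to logarithmic factors, how far
these requirements are compatible for $Au=\lambda Mu$, where $A$ is a symmetric positive definite
M-matrix on an arbitrary graph and $M$ is positive diagonal. For every $k$ and $0<\eps\le1$ there is a
nonnegative prolongation with $O(k\log 2k)$ columns and $O(\eps^{-1}\log(2k)\log(2k/\eps))$ nonzeros per
row whose Ritz values have relative error at most $\eps+\tau\lambda_i$ whenever $\tau\lambda_i\le2$. Here
$\tau=C\log(2k)/\lambda_{k+1}$, and all constants are absolute. For small $\eps$ and $k\ge C\eps^{-6}$,
order $1/\eps$ nonzeros per row are necessary in the worst case, even with $k^2$ columns and on graphs of
degree three. The existence proof uses the eigenvectors. If $A$ is diagonally dominant and aggregates with
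a known weak approximation constant are given, a randomized algorithm achieves the estimate without
eigenvectors, with $\tau$ proportional to that constant. We apply these results to the inverse power
method on a subspace.
\end{abstract}

\section{Introduction}

Many solvers for large symmetric eigenvalue problems project the problem onto a small subspace. If the
matrices come from a regular elliptic problem on a mesh, a coarse finite element space is a very good
choice. Its basis functions overlap only a few times at each node, and it reproduces the eigenvalue
$\lambda_i$ with a relative error of order $\lambda_i/\lambda_{k+1}$, where $k$ is its dimension.
Multilevel correction methods \cite{LinXie} rest on these two properties. An algebraic multigrid (AMG)
eigensolver needs a space with the same properties when there is no mesh.

He, Hong, Xie, Yue and You \cite{HHXYY} expressed this need through an algebraic duality argument. They
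showed that a coarse space $\K$ accelerates inverse iteration by a factor governed by its energy
approximation constant $\eta_\K$; the factor was sharpened in \cite{DWXZ}. In the algebraic setting they
obtained $\eta_\K^2\le1/\lambda_{k+1}$ for the span of the first $k$ eigenvectors, which is dense. They
then set two criteria for a practical space, approximation of the low eigenvectors and a sparse
representation, and proposed AMG coarsening as a way to meet both. Their analysis leaves open whether
such a space exists for a given matrix. The same difficulty occurs for linear systems, where the optimal
interpolation also consists of eigenvectors \cite{BCKFH,XuZikatanov}.

The closest constructions apply the inverse matrix to local functions and truncate the result
\cite{HuVassilevski,MalqvistPeterseim,XieZhangOwhadi}. Exponential decay limits the radius of the
supports. This gives sparsity when balls in the graph grow slowly, but in a general graph a ball of
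logarithmic radius may contain every vertex. On arbitrary graphs, higher order Cheeger theory gives $k$
disjointly supported functions whose Rayleigh quotients exceed $\lambda_{2k}$ by at most a
polylogarithmic factor \cite{LOT}; see \cite{YLi} for recent work on these inequalities. Such bounds do
not give a small relative error. Graph reduction methods \cite{LiSchild,Loukas} approximate spectral
data by a smaller graph, which is a different task from approximating eigenvectors in the energy norm of
the original matrix.

This paper answers the question for all symmetric M-matrices with a diagonal mass matrix. Our main
result, Theorem \ref{thm:main}, gives a coarse space spanned by $O(k\log2k)$ nonnegative vectors, of
which $O(\eps^{-1}\log(2k)\log(2k/\eps))$ are nonzero at any vertex, such that
\begin{equation}\label{eq:intro}
\min_{v\in\K}\|f-v\|_A^2\le\eps\|f\|_A^2+\frac{C\log(2k)}{\lambda_{k+1}}\,\|M^{-1}Af\|_M^2
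\qquad\text{for all } f .
\end{equation}
The low Ritz values then have relative errors at most $\eps+C\log(2k)\lambda_i/\lambda_{k+1}$. The
constants do not depend on the order of the matrix, its entries, the degrees of its graph or any spectral
gap. The second term in \eqref{eq:intro} is the finite element estimate with an extra logarithm. The
first term is the cost of sparsity, and it cannot be removed: with $s$ nonzeros per row on average and
polynomially many columns, some matrices force a relative error of order $1/s$
(Theorem \ref{thm:lower}). In particular, a sparse basis cannot in general come close to the bound
$\eta_\K^2\le1/\lambda_{k+1}$. Nevertheless, \eqref{eq:intro} is enough for a shifted form of the
iteration of \cite{HHXYY}.

The main tool is a replacement for truncation. We regard the rows of a smoothed aggregation prolongation
\cite{VMB} as probability vectors and sample all of them with the same random numbers, in a way that
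varies continuously from row to row. An entropy inequality bounds the energy of the sampling error on
every graph. This step needs no eigenvectors and applies to any given aggregates
(Theorem \ref{thm:given}). Eigenvectors are used only to show that good aggregates always exist, and we do
not claim a fast method for finding these aggregates.

The paper is organized as follows. Section 2 fixes the setting and the approximation property.
Section 3 introduces and analyzes sparse smoothed aggregation. The energy error estimates are proved in
Section 4 and applied to the inverse power method in Section 5. Section 6 contains the lower bounds, and
Section 7 lists some open questions.

\section{Subspace projection method}

Let $V=\{1,\dots,n\}$. We consider the problem
\begin{equation}\label{eq:evp}
Au=\lambda Mu,
\end{equation}
where $M=\diag(m_x)$ with $m_x>0$, and $A$ is a \emph{symmetric M-matrix}, that is, symmetric positive
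definite with nonpositive off-diagonal entries. We use the standard fact that the inverse of such a
matrix is entrywise nonnegative. Put
\[
L=M^{-1}A,\qquad (f,g)=f^TMg,\qquad \|f\|^2=(f,f),\qquad \|f\|_A^2=f^TAf .
\]
The eigenvalues are $0<\lambda_1\le\dots\le\lambda_n$, with eigenvectors $u_i$ orthonormal for
$(\cdot,\cdot)$. The Euclidean norm is $|\cdot|$, logarithms are natural, and $C,C_0,C_1,\dots$ denote
absolute constants. For a tuple of vectors, operators act on each member, and squared norms and squared
distances are summed over the members.

A coarse space is given as $\K=\range(P)$ for a prolongation matrix $P$, whose columns need not be
independent. Its Ritz pairs satisfy $\widetilde u\in\K$ and
$v^TA\widetilde u=\widetilde\lambda\,v^TM\widetilde u$ for all $v\in\K$. We order the Ritz values
increasingly and put $\widetilde\lambda_i=\infty$ for $i>\dim\K$. For a shift $\sigma\ge0$ let
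$\|f\|_\sigma^2=\|f\|_A^2+\sigma\|f\|^2$ and
\[
\eta_{\K,\sigma}=\sup_{\|g\|=1}\dist_\sigma\big((L+\sigma)^{-1}g,\K\big).
\]
The constant of \cite{HHXYY} is $\eta_\K=\eta_{\K,0}$.

\begin{definition}\label{def:ap}
Let $\eps,\tau>0$ and $\U_\tau={\rm span}\{u_i:\lambda_i\le2/\tau\}$. The space $\K$ has the
\emph{$(\eps,\tau)$-approximation property} if for every $f\in\R^n$ there is $v\in\K$ with
\begin{equation}\label{eq:ap}
f-v\perp\U_\tau\qquad\text{and}\qquad\|f-v\|_A^2\le\eps\|f\|_A^2+\tau\|Lf\|^2 .
\end{equation}
\end{definition}

The orthogonality in \eqref{eq:ap} gives $\|f-v\|^2\le\frac\tau2\|f-v\|_A^2$. Thus $\tau$ plays the role of
the squared coarse mesh size.

\begin{proposition}\label{prop:ritz}
If $\K$ has the $(\eps,\tau)$-approximation property, then
\begin{align}
\lambda_i\le\widetilde\lambda_i&\le(1+\eps+\tau\lambda_i)\lambda_i
&&\text{whenever }\tau\lambda_i\le2,\label{eq:ritz}\\
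\eta_{\K,\sigma}^2&\le\Big(1+\frac{\sigma\tau}2\Big)\Big(\frac{\eps}{\lambda_1+\sigma}+\tau\Big)
&&\text{for all }\sigma\ge0.\label{eq:eta}
\end{align}
\end{proposition}

\begin{proof}
Among the $v\in\K$ with $f-v\perp\U_\tau$, take the one minimizing $\|f-v\|_A$. It depends linearly on
$f$. For $f\in{\rm span}\{u_1,\dots,u_i\}\subset\U_\tau$ we have $\|v\|\ge\|f\|$ and
\[
\|v\|_A^2=\|f\|_A^2+\|f-v\|_A^2\le(1+\eps+\tau\lambda_i)\lambda_i\|f\|^2 .
\]
The min-max principle gives \eqref{eq:ritz}. For $f=(L+\sigma)^{-1}g$ we have
$\|f\|_A^2\le\|g\|^2/(\lambda_1+\sigma)$ and $\|Lf\|\le\|g\|$. Together with
$\|f-v\|_\sigma^2\le(1+\sigma\tau/2)\|f-v\|_A^2$, this gives \eqref{eq:eta}.
\end{proof}

We call $A$ \emph{diagonally dominant} if $A\one\ge0$. In this case we add a ground vertex $o$ and put
$\widehat V=V\cup\{o\}$, $w_{xy}=-A_{xy}$ for distinct $x,y\in V$, $w_{xo}=w_{ox}=(A\one)_x$, and
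$w_{xx}=0$. If $f$ is extended by $f(o)=0$, then
\begin{equation}\label{eq:graph}
\|f\|_A^2=\sum_{\{x,y\}\subset\widehat V}w_{xy}\big(f(x)-f(y)\big)^2,\qquad
Lf(x)=\frac1{m_x}\sum_{y\in\widehat V}w_{xy}\big(f(x)-f(y)\big).
\end{equation}
We assume diagonal dominance in Sections 3 and 4, until it is removed in Theorem \ref{thm:main}.

\section{Sparse smoothed aggregation}

Let $V_1,\dots,V_N$ be a partition of $V$ into aggregates and let $t>0$. The smoother
\[
H=(I+tL)^{-1}=(M+tA)^{-1}M
\]
is entrywise nonnegative and self-adjoint for $(\cdot,\cdot)$. Define on $V$
\begin{equation}\label{eq:pi}
\pi_j=H\one_{V_j}\quad(1\le j\le N),\qquad \pi_0=\one-H\one=tHL\one ,
\end{equation}
and put $\pi_0(o)=1$ and $\pi_j(o)=0$ for $j\ge1$. Then $\pi(x)=(\pi_0(x),\dots,\pi_N(x))$ is a probability
vector for every $x\in\widehat V$. It is usually dense, and we want to replace it by a sparse one.

We first define a random map $\chi$ from nonzero vectors $a\in[0,\infty)^{N+1}$ to probability vectors.
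For each label $j\in\{0,\dots,N\}$, let $\xi_{j1}<\dots<\xi_{j4}$ be the first four points of a Poisson
process of rate one on $(0,\infty)$, independently for different labels. Give these points the heights
$h_{jl}=a_j/\sqrt{\xi_{jl}}$, let $h_{(1)}\ge\dots\ge h_{(4)}>0$ be the four largest heights, and set
\begin{equation}\label{eq:chi}
\chi_j(a)=\frac{\sum_{l}(h_{jl}-h_{(4)})_+}{\sum_{i,l}(h_{il}-h_{(4)})_+}.
\end{equation}
Almost surely $\chi(a)$ is well defined, and it has at most three nonzero entries. Keeping only the
highest point would give the Poisson coupling of \cite{LiElGamal}, whose jumps are too costly in the
energy norm. The weights \eqref{eq:chi} remove the jumps. We then average independent samples as in
Maurey's method \cite{Pisier}.

\begin{algorithm}\label{alg:sparse}{\bf Sparse smoothed aggregation}\\
Given the aggregates, $t>0$ and an integer $s\ge1$, put $\delta=1/(16(N+1)s)$.
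\begin{enumerate}
\item Compute \eqref{eq:pi} by $N$ linear solves and set $a_j(x)=\sqrt{\pi_j(x)+\delta}-\sqrt\delta$.
\item Draw independent copies $\chi^1,\dots,\chi^s$ of $\chi$, the same for all $x$, and set
\[
P_{xj}=\frac1s\sum_{r=1}^s\chi^r_j(a(x)),\qquad x\in V,\quad 1\le j\le N .
\]
\end{enumerate}
\end{algorithm}

The matrix $P$ is nonnegative and has at most $3s$ nonzeros per row. The next lemma compares the
sampling errors in two rows.

\begin{lemma}\label{lem:sample}
Let $\pi,\pi'$ be probability vectors on $\{0,\dots,N\}$. Put $a_j=\sqrt{\pi_j+\delta}-\sqrt\delta$ and
$\widehat\pi=\frac1s\sum_r\chi^r(a)$, and define $a',\widehat\pi'$ in the same way from $\pi'$. For every
$c\in\R^{N+1}$,
\[
\E\big((\widehat\pi-\pi)\cdot c-(\widehat\pi'-\pi')\cdot c\big)^2\le\frac CsD^2,\qquad
D^2:=\sum_{i,j}(\pi_i+\pi_i')(a_j-a_j')^2(c_i-c_j)^2 .
\]
\end{lemma}

\begin{proof}
Neither side changes if a constant is added to $c$, so assume $(\pi+\pi')\cdot c=0$. Then
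\begin{equation}\label{eq:D}
D^2=2\sum_j(a_j-a_j')^2c_j^2+|a-a'|^2\sum_j(\pi_j+\pi_j')c_j^2 .
\end{equation}
Put $Z=|a|^2$, $Z'=|a'|^2$ and $\beta=2\sqrt{\delta(N+1)}=1/(2\sqrt s)$. Since
$\pi_j=a_j^2+2\sqrt\delta\,a_j$, we have $Z=1-2\sqrt\delta\sum_ja_j$. Hence
\begin{equation}\label{eq:Z}
\tfrac12\le1-\beta\le Z,Z'\le1,\qquad |Z-Z'|\le\beta|a-a'| .
\end{equation}

For a fixed nonzero $a$, superposition of Poisson processes shows that the numbers $|a|^2/h_{(l)}^2$,
$l\le4$, are distributed as the first four points of a Poisson process of rate one. Their labels
$J_1,\dots,J_4$ are independent of these numbers and of each other, with law $a_j^2/|a|^2$. In particular
$\E\chi_j(a)=a_j^2/|a|^2$.

We first estimate the mean. We have
\[
\E(\widehat\pi-\pi)\cdot c=\Big(\frac1Z-1\Big)\sum_ja_j^2c_j-2\sqrt\delta\sum_ja_jc_j .
\]
By \eqref{eq:D}, \eqref{eq:Z} and the Cauchy--Schwarz inequality, this differs from the same expression
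for $a'$ by at most
\begin{align}
&\Big|\frac1Z-\frac1{Z'}\Big|\sum_ja_j^2|c_j|+\Big(\frac1{Z'}-1\Big)\sum_j|a_j^2-a_j'^2||c_j|
+2\sqrt\delta\sum_j|a_j-a_j'||c_j|\nonumber\\
&\qquad\le4\beta D+4\beta D+\beta D=\frac{9D}{2\sqrt s}.\label{eq:bias}
\end{align}

For the variance, let $a(\theta)=(1-\theta)a+\theta a'$ and $X(\theta)=\chi(a(\theta))\cdot c$ for
$0\le\theta\le1$. Since $a,a'\ge0$, we have $|a(\theta)|^2\ge1/4$ and $a_j(\theta)^2\le\pi_j+\pi_j'$. The
heights are affine in $\theta$. Almost surely no three positive heights coincide at any $\theta$. Indeed,
they would have distinct labels, two of them almost surely meet at no more than one $\theta$, and the
third is independent of these two. So the denominator in \eqref{eq:chi} stays positive on $[0,1]$, and $X$
is almost surely Lipschitz.

Fix $\theta\in(0,1)$. Almost surely the positive heights are distinct. Then
$\dot h_{(l)}=\zeta_lh_{(l)}$ with $\zeta_l=(a'_{J_l}-a_{J_l})/a_{J_l}(\theta)$, and
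$X=\sum_{l\le3}y_lc_{J_l}/\sum_{l\le3}y_l$ with $y_l=h_{(l)}-h_{(4)}$. Therefore
\[
|\dot X|\le\frac{2\sum_{l\le3}|\dot y_l|}{\sum_{l\le3}y_l}\max_{l\le3}|c_{J_l}|
\le6\rho\sum_{l\le4}|\zeta_l|\,\max_{l\le3}|c_{J_l}|,\qquad
\rho=\frac{h_{(1)}}{h_{(1)}-h_{(4)}} .
\]
The ratio $\omega=h_{(4)}^2/h_{(1)}^2$ has density $3(1-\omega)^2$ on $(0,1)$, and $\rho\le2/(1-\omega)$.
Thus $\E\rho^2\le12$. Moreover $\rho$ is independent of the labels, and by \eqref{eq:D}
\[
\E\,\zeta_l^2c_{J_l}^2\le4\sum_j(a_j-a_j')^2c_j^2\le2D^2,\qquad
\E\,\zeta_l^2c_{J_{l'}}^2=\E\zeta_l^2\;\E c_{J_{l'}}^2\le16D^2\quad(l\ne l').
\]
It follows that $\E(X(1)-X(0))^2\le\int_0^1\E\dot X^2\,d\theta\le CD^2$. The average of $s$ independent
copies has variance at most $CD^2/s$. Adding the square of \eqref{eq:bias} proves the lemma.
\end{proof}

To sum this estimate over the edges, we need to control the energy densities
\[
e_j(x)=\frac1{m_x}\sum_{y\in\widehat V}w_{xy}\big(a_j(x)-a_j(y)\big)^2,\qquad x\in V .
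\]

\begin{lemma}\label{lem:entropy}
Let $\ell=\log(1+1/\delta)$. Then $tHe_j\le\ell\,\pi_j$ on $V$ for $0\le j\le N$.
\end{lemma}

\begin{proof}
Define the concave function $\Phi$ on $[0,1]$ by $\Phi''(p)=-1/(p+\delta)$ and $\Phi(0)=\Phi(1)=0$. Since
$\Phi'$ has a zero in $(0,1)$, we have $\Phi'(0)\le\ell$, and so $\Phi(p)\le\ell p$. With $b=p+\delta$ and
$b'=p'+\delta$, the inequality $\log\sqrt{b/b'}\le\sqrt{b/b'}-1$ gives
\begin{equation}\label{eq:bregman}
\Phi(p)-\Phi(p')-\Phi'(p)(p-p')=b'\log\frac{b'}b-b'+b\ge\big(\sqrt b-\sqrt{b'}\big)^2 .
\end{equation}
Put $V_0=\emptyset$. For $x\in V$,
\[
\frac t{m_x}\sum_{y\in\widehat V}w_{xy}\big(\pi_j(x)-\pi_j(y)\big)=\one_{V_j}(x)-\pi_j(x).
\]
For $j\ge1$ this is \eqref{eq:pi}, and for $j=0$ it follows from $\sum_j\pi_j=1$. The function
$\Phi(\pi_j)$ vanishes at $o$, so \eqref{eq:graph} applies to it. With $p=\pi_j(x)$, inequality
\eqref{eq:bregman} and concavity yield
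\[
\big((I+tL)\Phi(\pi_j)\big)(x)\ge\Phi(p)+\Phi'(p)\big(\one_{V_j}(x)-p\big)+te_j(x)
\ge\Phi\big(\one_{V_j}(x)\big)+te_j(x)=te_j(x).
\]
Applying the nonnegative matrix $H$ gives $tHe_j\le\Phi(\pi_j)\le\ell\pi_j$.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $A$ be diagonally dominant and let $P$ be produced by Algorithm \ref{alg:sparse}. For $c\in\R^N$ write
$\bar c=\sum_jc_j\one_{V_j}$. Then for all $c\in\R^N$ and $g\in\R^n$,
\begin{equation}\label{eq:sparse}
\E\|Pc-H\bar c\|_A^2\le\frac{C\log(2Ns)}s\Big(\|g\|_A^2+\frac1t\|g-\bar c\|^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $c_0=0$. The value of $Pc-H\bar c$ at $x\in V$ is $(\widehat\pi(x)-\pi(x))\cdot c$. This expression
vanishes at $o$, where only the label $0$ occurs. By \eqref{eq:graph} and Lemma \ref{lem:sample},
\[
\E\|Pc-H\bar c\|_A^2\le\frac Cs\sum_{i\ne j}\Gamma_{ij}(c_i-c_j)^2,\qquad
\Gamma_{ij}=\sum_{x,y\in\widehat V}w_{xy}\pi_i(x)\big(a_j(x)-a_j(y)\big)^2 .
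\]
Define $W_{ij}=t^{-1}(\one_{V_i},\pi_j)$ for $i\ge1$, $j\ge0$, and $W_{0i}=W_{i0}$. These weights are
symmetric because $H$ is self-adjoint. For $i\ge1$, Lemma \ref{lem:entropy} gives
\[
\Gamma_{ij}=(\pi_i,e_j)=(\one_{V_i},He_j)\le\ell W_{ij}.
\]
For $j\ge1$ we use $\pi_0=tHL\one$, $L\one\ge0$, $a_j(o)=0$ and $a_j^2\le\pi_j$ to get
\[
\Gamma_{0j}=(L\one,tHe_j)+\sum_{y\in V}w_{oy}a_j(y)^2\le(\ell+1)(L\one,\pi_j)=(\ell+1)W_{0j}.
\]
Finally, $\sum_j\pi_j=1$ and the symmetry of $W$ give
\[
\frac12\sum_{i\ne j}W_{ij}(c_i-c_j)^2=\frac1t\big(\bar c,(I-H)\bar c\big)
=\min_g\Big(\|g\|_A^2+\frac1t\|g-\bar c\|^2\Big),
\]
where the minimum is attained at $g=H\bar c$. Since $\ell+1\le C\log(2Ns)$, this proves \eqref{eq:sparse}.
\end{proof}

\section{Energy error estimate}

Theorem \ref{thm:sparse} treats one vector at a time, whereas Definition \ref{def:ap} concerns all vectors
at once. We pass from one to the other by adding logarithmically many random spaces. Fix $0<\eps\le1$ and
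$\tau>0$, write $\U=\U_\tau$, and introduce the norm
\[
\|f\|_*^2=\sum_i\psi(\lambda_i)(f,u_i)^2,\qquad
\psi(\lambda)=\begin{cases}\eps\lambda+\tau\lambda^2,&\lambda\le2/\tau,\\ \lambda,&\lambda>2/\tau.\end{cases}
\]
For all $\lambda>0$,
\begin{equation}\label{eq:psi}
\psi(\lambda)\le\min\{3\lambda,\ \eps\lambda+\tau\lambda^2\}.
\end{equation}
If $\U=\{0\}$, every space has the $(\eps,\tau)$-approximation property, with $v=0$. So we may assume
$q=\dim\U\ge1$. The next proof uses the matrix exponential method of \cite{AhlswedeWinter,AroraKale}.

\begin{lemma}\label{lem:boost}
Suppose that a measurable rule assigns to each tuple $F\in\U^q$ a random subspace $\K(F)$ with
\begin{equation}\label{eq:rule}
\E\dist_*(F,\K(F))^2\le\tfrac1{32}\|F\|_*^2 .
\end{equation}
Then $R$ successive applications of the rule, to suitably chosen tuples, produce spaces whose sum
$\K=\K_1+\dots+\K_R$ has the $(\eps,\tau)$-approximation property with probability at least $1-qe^{-R/8}$.
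\end{lemma}

\begin{proof}
We work in the inner product of $\|\cdot\|_*$. Define self-adjoint operators on $\U$ by
\[
(D_rf,f)_*=\dist_*(f,\K_r)^2,\qquad Y_r=(I+32D_r)^{-1},\qquad S_r=Y_1+\dots+Y_r,\qquad S_0=0 .
\]
In step $r$ put $W=e^{-S_{r-1}}/\tr e^{-S_{r-1}}$, and apply the rule to the image under $W^{1/2}$ of an
orthonormal basis of $\U$. Conditionally on the earlier steps, $\E\tr(WD_r)\le1/32$, so Jensen's
inequality gives $\E\tr(WY_r)\ge1/2$. The Golden--Thompson inequality and $e^{-y}\le1-y/2$ on $[0,1]$ yield
\[
\E\tr e^{-S_r}\le\big(1-\tfrac12\E\tr(WY_r)\big)\tr e^{-S_{r-1}}\le e^{-1/4}\tr e^{-S_{r-1}} .
\]
Thus $\E\tr e^{-S_R}\le qe^{-R/4}$. By Markov's inequality, $S_R\succeq(R/8)I$ with the stated probability.

On this event, split $f\in\U$ as $\sum_rf_r$ with $f_r=Y_rS_R^{-1}f$. Then
\begin{equation}\label{eq:half}
\dist_*(f,\K)^2\le R\sum_r(D_rf_r,f_r)_*\le\frac R{32}\sum_r(Y_r^{-1}f_r,f_r)_*
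=\frac R{32}(S_R^{-1}f,f)_*\le\frac14\|f\|_*^2 .
\end{equation}
Let $Q_\K$ and $Q_\U$ be the orthogonal projections onto $\K$ and $\U$. By \eqref{eq:half}, the restriction
$B$ of $Q_\U Q_\K$ to $\U$ satisfies $B\succeq\frac34I$. Write an arbitrary $f$ as $f_0+f_1$ with
$f_0\in\U$ and $f_1\perp\U$, and take $v=Q_\K B^{-1}f_0$. Then $v-f_0\perp\U$ and
$\|v\|_*^2=(B^{-1}f_0,f_0)_*\le\frac43\|f_0\|_*^2$. Hence
$\|v-f_0\|_A^2=\|v-f_0\|_*^2\le\frac13\|f_0\|_*^2$, and
\[
\|f-v\|_A^2\le\tfrac23\big(\eps\|f_0\|_A^2+\tau\|Lf_0\|^2\big)+2\|f_1\|_A^2\le\eps\|f\|_A^2+\tau\|Lf\|^2 .
\qedhere
\]
\end{proof}

For a partition, let $\Pi$ be the $(\cdot,\cdot)$-orthogonal projection onto the vectors that are constant
on each aggregate. Given $\kappa>0$ and a bound $N$ on the number of aggregates, we choose
\begin{equation}\label{eq:param}
\tau=1024\,\kappa,\qquad t=\frac\tau{\sqrt\eps},\qquad
s=\Big\lceil\frac{C_1}\eps\log\frac{2N}\eps\Big\rceil ,
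\end{equation}
where $C_1$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:step}
Let $F\in\U^q$ and $G=(I+tL)F$. Suppose that a partition into at most $N$ aggregates satisfies
$\|G-\Pi G\|^2\le\kappa\|G\|_A^2$. Then the range of the matrix produced by Algorithm \ref{alg:sparse} with
the parameters \eqref{eq:param} satisfies \eqref{eq:rule}.
\end{lemma}

\begin{proof}
For $\lambda\le2/\tau$ we have
$\lambda(1+t\lambda)^2\le2\lambda+2\tau^2\lambda^3/\eps\le4\psi(\lambda)/\eps$. Hence
\[
\|G\|_A^2\le\frac4\eps\|F\|_*^2 .
\]
By \eqref{eq:psi}, $\psi(\lambda)/(1+t\lambda)^2\le\eps/t+\tau/t^2\le2\eps/\tau$ for all $\lambda>0$. Since
$F=HG$, it follows that
\[
\|F-H\Pi G\|_*^2\le\frac{2\eps}\tau\|G-\Pi G\|^2\le\frac{8\kappa}\tau\|F\|_*^2=\frac1{128}\|F\|_*^2 .
\]
Let $c$ be the tuple of coefficient vectors of $\Pi G$. Apply Theorem \ref{thm:sparse} to each member,
with $g$ the corresponding member of $G$. Using \eqref{eq:psi} and $\kappa\le t$, we get
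\[
\E\|Pc-H\Pi G\|_*^2\le\frac{C\log(2Ns)}s\|G\|_A^2\le\frac{4C\log(2Ns)}{s\eps}\|F\|_*^2\le\frac1{128}\|F\|_*^2 .
\]
The last step holds for large $C_1$, because $\log(2Ns)\le\log(2C_1)+2\log(2N/\eps)$. The two estimates
give $\E\|F-Pc\|_*^2\le\|F\|_*^2/32$.
\end{proof}

We first consider given aggregates. Condition \eqref{eq:wap} below is the weak approximation property,
which aggregation algorithms aim to control \cite{NapovNotay,XuZikatanov}.

\begin{theorem}\label{thm:given}
Let $A$ be a diagonally dominant symmetric M-matrix, and let a partition into $N$ aggregates satisfy
\begin{equation}\label{eq:wap}
\|f-\Pi f\|^2\le\kappa\|f\|_A^2\qquad\text{for all }f\in\R^n .
\end{equation}
For $0<\eps\le1$, let $P_1,\dots,P_R$ be independent outputs of Algorithm \ref{alg:sparse} with the
parameters \eqref{eq:param}. Then $P=[P_1,\dots,P_R]$ has $NR$ columns and at most $3sR$ nonzeros per row.
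With probability at least $1-Ne^{-R/8}$, its range has the $(\eps,1024\kappa)$-approximation property.
\end{theorem}

\begin{proof}
Since $2\kappa/\tau<1$, condition \eqref{eq:wap} shows that $\Pi$ is injective on $\U$. Thus $q\le N$. By
Lemma \ref{lem:step}, the algorithm provides a rule satisfying \eqref{eq:rule}. This rule does not depend
on $F$, so its applications in Lemma \ref{lem:boost} are independent runs.
\end{proof}

The $R$ runs share the same $N$ linear solves. To dispense with \eqref{eq:wap}, we adapt the aggregates to
the tuple $G$. For a single function, Kwok, Lau, Lee, Oveis Gharan and Trevisan
\cite[Lemma 3.1]{KLLOT} found a step approximation with $O(k)$ values. We need a version for tuples. Its
proof combines their counting argument with greedy radii of the kind used by Mettu and Plaxton
\cite{MettuPlaxton}.

\begin{lemma}\label{lem:cluster}
There is an absolute constant $C_2\ge1$ such that, for $1\le k<n$ and every tuple $G$, some partition of
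$V$ into at most $2k+2$ aggregates satisfies
\[
\|G-\Pi G\|^2\le\frac{C_2\log(2k)}{\lambda_{k+1}}\|G\|_A^2 .
\]
\end{lemma}

\begin{proof}
Assume $G\ne0$ and regard it as a vector-valued function on $\widehat V$ with $G(o)=0$. Put $m_o=1$,
$d_{xy}=|G(x)-G(y)|$ and $z=\|G\|_A^2/((k+1)\lambda_{k+1})$. In this proof all sums over vertices run over
$\widehat V$.

Consider the edge form in \eqref{eq:graph} on all functions on $\widehat V$. Its Rayleigh quotient is at
least $\lambda_{k+1}$ on a subspace of codimension $k+1$, so it has at most $k+1$ eigenvalues below
$\lambda_{k+1}$. Let $K$ be a positive semidefinite kernel, acting by $Kf(x)=\sum_yK_{xy}m_yf(y)$.
Computing its trace in an eigenbasis of the edge form gives
\begin{equation}\label{eq:trace}
\sum_xm_xK_{xx}\le(k+1)\|K\|+\frac1{\lambda_{k+1}}\sum_{\{x,y\}}w_{xy}(K_{xx}+K_{yy}-2K_{xy}),
\end{equation}
where $\|K\|$ is the operator norm for the weights $m_x$.

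Define $r_x>0$ by $\sum_ym_y(r_x-d_{xy})_+^2=z$. The triangle inequality gives $|r_x-r_y|\le d_{xy}$. Scan
the vertices in order of nondecreasing $r_x$, and make $x$ a center if $d_{xj}\ge r_x+r_j$ for all earlier
centers $j$. Every $x$ then has a center $j$ with $d_{xj}\le2r_x$. Assigning each $x\in V$ to such a center
defines a partition with
\[
\|G-\Pi G\|^2\le4S,\qquad S:=\sum_xm_xr_x^2 .
\]

To count the centers, put $b_j(x)=(r_j-d_{xj})_+$. These functions have disjoint supports and squared norm
$z$. Also $\sum_j(b_j(x)-b_j(y))^2\le d_{xy}^2$. This is clear if only one index contributes. If $b_i(x)>0$
and $b_j(y)>0$ with $i\ne j$, it follows from $b_i(x)+b_j(y)\le d_{ij}-d_{xi}-d_{yj}\le d_{xy}$. For $J$
centers, \eqref{eq:trace} with $K_{xy}=\sum_jb_j(x)b_j(y)$ gives $Jz\le2(k+1)z$. So $J\le2k+2$.

To bound $S$, let $\alpha=13\log(2k+2)$ and
\[
K_{xy}=r_xr_y\Big(\frac{2r_xr_y}{r_x^2+r_y^2+d_{xy}^2}\Big)^\alpha=r_xr_y(1+\gamma_{xy})^{-\alpha},\qquad
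\gamma_{xy}=\frac{(r_x-r_y)^2+d_{xy}^2}{2r_xr_y}.
\]
This kernel is positive semidefinite, because Gaussian kernels are, and
$(r_x^2+r_y^2+d_{xy}^2)^{-\alpha}$ is a positive multiple of
$\int_0^\infty\theta^{\alpha-1}e^{-\theta r_x^2}e^{-\theta r_y^2}e^{-\theta d_{xy}^2}\,d\theta$. From
$(1+\gamma)^{-\alpha}\ge1-\alpha\gamma$ we obtain
\[
K_{xx}+K_{yy}-2K_{xy}\le(r_x-r_y)^2+2\alpha r_xr_y\gamma_{xy}\le(1+2\alpha)d_{xy}^2 .
\]
The Schur test with the function $r$ gives $\|K\|\le\max_x\sum_ym_yr_y^2(1+\gamma_{xy})^{-\alpha}$. If
$d_{xy}\le r_x/2$, then $r_y\le3(r_x-d_{xy})$, so these $y$ contribute at most $9z$. For the other $y$ we
have $r_x<2d_{xy}$ and $r_y<3d_{xy}$. Then $\gamma_{xy}\ge1/12$ and
$(1+\gamma_{xy})^{-\alpha}\le e^{-\alpha/13}=1/(2k+2)$. Now \eqref{eq:trace} reads
\[
S\le9(k+1)z+\frac S2+\frac{1+2\alpha}{\lambda_{k+1}}\|G\|_A^2 .
\]
Hence $S\le(20+4\alpha)\|G\|_A^2/\lambda_{k+1}$, which proves the lemma.
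\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric M-matrix and $M$ a positive diagonal matrix. Let $1\le k<n$ and $0<\eps\le1$. There
is a nonnegative matrix $P$ with at most $Ck\log(2k)$ columns and at most
\[
\frac C\eps\log(2k)\log\frac{2k}\eps
\]
nonzeros in each row, whose range has the $(\eps,\tau)$-approximation property with
$\tau=C_0\log(2k)/\lambda_{k+1}$. In particular \eqref{eq:intro} holds, and
\begin{equation}\label{eq:main}
0\le\frac{\widetilde\lambda_i-\lambda_i}{\lambda_i}\le\eps+C_0\log(2k)\frac{\lambda_i}{\lambda_{k+1}}
\qquad\text{whenever }\tau\lambda_i\le2 .
\end{equation}
The constants $C$ and $C_0$ are absolute.
\end{theorem}

\begin{proof}
Let $\Delta=\diag(A^{-1}\one)$, which has a positive diagonal. The pair $(\Delta A\Delta,\Delta M\Delta)$ has
the same eigenvalues as $(A,M)$, and $\Delta A\Delta\one=\Delta\one>0$. If $P'$ is a suitable matrix for this
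pair, then $\Delta P'$ is suitable for $(A,M)$. So we may assume that $A$ is diagonally dominant.

Take $\kappa=C_2\log(2k)/\lambda_{k+1}$ and $N=2k+2$ in \eqref{eq:param}, so that $C_0=1024C_2$. Then
$2/\tau<\lambda_{k+1}$, and therefore $q\le k$. Given $F\in\U^q$, take the first partition in a fixed list
that satisfies Lemma \ref{lem:cluster} for $G=(I+tL)F$, and run Algorithm \ref{alg:sparse}. By
Lemma \ref{lem:step} this rule satisfies \eqref{eq:rule}. With $R=\lceil8\log(2k)\rceil$,
Lemma \ref{lem:boost} succeeds with probability at least $1/2$. The matrix $P=[P_1,\dots,P_R]$ has at most
$NR$ columns and at most $3sR$ nonzeros per row. Finally, \eqref{eq:main} is \eqref{eq:ritz}.
\end{proof}

\begin{remark}
The theorem covers weighted graph Laplacians with Dirichlet vertices or an arbitrarily small positive
shift. It also covers every symmetric M-matrix discretization of a diffusion problem with lumped mass,
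uniformly in the dimension, the domain and the contrast of the coefficient. For fixed $\eps$, the
prolongation occupies $O(n\log^22k)$ numbers, against $nk$ for the eigenvectors.
\end{remark}

\section{Inverse power method on a sparse subspace}

We now use these spaces in Algorithm 4.1 of \cite{HHXYY} for the first $p$ eigenpairs. Without a shift,
\eqref{eq:eta} contains the term $\eps/\lambda_1$, which may be much larger than $1/\lambda_p$. We therefore
add a positive shift computed from the coarse space.

\begin{algorithm}\label{alg:power}{\bf Shifted inverse power method on a subspace}\\
Let $\sigma$ be the $p$-th Ritz value of $\K$ and put $\K^{(0)}=\K$. For $\ell=0,1,\dots$:
\begin{enumerate}
\item Compute the first $p$ Ritz vectors $y_1,\dots,y_p$ of $\K^{(\ell)}$.
\item Solve $(A+\sigma M)z_j=My_j$ for $j\le p$, and put $\K^{(\ell+1)}=\K+{\rm span}\{z_1,\dots,z_p\}$.
\end{enumerate}
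\end{algorithm}

\begin{theorem}\label{thm:power}
Let $\K$ have the $(\eps,\tau)$-approximation property with $\eps\le1$. Let $i\le p<n$, and assume
$\tau\lambda_p\le1$ and $\lambda_i<\lambda_{p+1}$. Then for all $\ell\ge0$,
\[
\dist_\sigma(u_i,\K^{(\ell+1)})\le\frac{60\,\lambda_{p+1}}{\lambda_{p+1}-\lambda_i}\,
(\eps+\tau\lambda_p)\,\dist_\sigma(u_i,\K^{(\ell)}).
\]
For the space of Theorem \ref{thm:main}, $\eps+\tau\lambda_p=\eps+C_0\log(2k)\lambda_p/\lambda_{k+1}$.
\end{theorem}

\begin{proof}
The reduction to $\eta=\eta_{\K,\sigma}$ follows \cite{DWXZ,HHXYY}. Let $\bar u$ be the $\sigma$-orthogonal
projection of $u_i$ onto $\K^{(\ell)}$ and put $e=u_i-\bar u$. Since $e$ is $\sigma$-orthogonal to $\K$,
\[
\|e\|^2=\big(e,(L+\sigma)^{-1}e\big)_\sigma\le\eta\|e\|_\sigma\|e\| .
\]
Let $(\theta_j,y_j)$ be the Ritz pairs of $\K^{(\ell)}$, with orthonormal $y_j$. The equality
$(\bar u,y_j)_\sigma=(u_i,y_j)_\sigma$ gives the identity of Strang and Fix \cite{StrangFix},
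\[
(\theta_j-\lambda_i)(\bar u,y_j)=(\lambda_i+\sigma)(e,y_j).
\]
As $\theta_j\ge\lambda_{p+1}$ for $j>p$, the vector $y=\sum_{j\le p}(\bar u,y_j)y_j$ satisfies
\[
\|u_i-y\|\le\Big(1+\frac{\lambda_i+\sigma}{\lambda_{p+1}-\lambda_i}\Big)\|e\|
\le\frac{\lambda_{p+1}+\sigma}{\lambda_{p+1}-\lambda_i}\,\eta\|e\|_\sigma .
\]
Now $u_i=(\lambda_i+\sigma)(L+\sigma)^{-1}u_i$, and $\K^{(\ell+1)}$ contains both $\K$ and
$(L+\sigma)^{-1}y$. Hence
\[
\dist_\sigma(u_i,\K^{(\ell+1)})\le(\lambda_i+\sigma)\eta\|u_i-y\|
\le\frac{\lambda_{p+1}+\sigma}{\lambda_{p+1}-\lambda_i}(\lambda_i+\sigma)\eta^2\|e\|_\sigma .
\]
By \eqref{eq:ritz}, $\lambda_p\le\sigma\le3\lambda_p$. So $\lambda_{p+1}+\sigma\le4\lambda_{p+1}$, and
\eqref{eq:eta} gives $(\lambda_i+\sigma)\eta^2\le5\eps+15\tau\lambda_p$.
\end{proof}

\section{Lower bounds}

We show that both terms in \eqref{eq:intro} are nearly optimal. The first result allows polynomially many
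columns and an arbitrarily large gap after $\lambda_k$, and it restricts only the total number of nonzeros.

\begin{theorem}\label{thm:lower}
Let $b,s\ge1$ be integers, $d=48bs$, $k\ge144d^6$ and $\Lambda\ge1$. There are a diagonally dominant
symmetric M-matrix $A$ of order $n\le k^{b+2}$, with at most three off-diagonal nonzeros per row, and a
positive diagonal $M$ such that $\lambda_{k+1}\ge\Lambda\lambda_k$ and the following holds. If $P$ has at most
$k^b$ columns and at most $sn$ nonzeros, then
\[
\widetilde\lambda_i\ge\Big(1+\frac1{256d}\Big)\lambda_i\qquad\text{for some }i\le k .
\]
\end{theorem}

Put $N=k^b$, $r=6s$ and $\nu=12Nk$. For a word $x\in\{1,\dots,k\}^d$, let $\mu_x\in\R^k$ be the probability
vector of its letter frequencies. We need words whose frequency vectors have no sparse approximation in
any dictionary. We use Warren's theorem \cite{Warren} in the following form \cite{Alon}: $m$ real
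polynomials of degree at most $D$ in $v\le m$ variables take at most $(8eDm/v)^v$ sign patterns in
$\{-1,0,1\}^m$.

\begin{lemma}\label{lem:words}
There is a list of $\nu$ words with the following property. For any $\phi_1,\dots,\phi_N\in\R^k$, at least
$3\nu/4$ of the vectors $\mu_x$ have Euclidean distance at least $1/(4\sqrt d)$ from every subspace spanned
by at most $r$ of the $\phi_i$.
\end{lemma}

\begin{proof}
Let $I$ index a linearly independent set of at most $r$ vectors $\phi_i$, and let $Q_I$ be the orthogonal
projection onto their span. With the coordinate vectors $\mathbf e_j$, put
$X_I=\{j:|Q_I\mathbf e_j|>1/(4d)\}$. Then $|X_I|\le16d^2r\le2d^3$. Call a word \emph{covered} if, for some $I$,
it has fewer than $d/2$ distinct letters outside $X_I$.

Suppose that $x$ is not covered. Fix $I$ and let $Y$ be the set of letters of $x$ outside $X_I$. Then
$\mu_x\cdot\one_Y\ge1/2$, $|Q_I\one_Y|\le1/4$ and $|\mu_x|\le1$. So
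$(\mu_x-Q_I\mu_x)\cdot\one_Y\ge1/4$, which gives $|\mu_x-Q_I\mu_x|\ge1/(4\sqrt d)$. It therefore suffices to
find words of which fewer than $\nu/4$ are covered, whatever the dictionary.

There are at most $2N^r$ index sets of size at most $r$. Appending $\mathbf e_j$ to $(\phi_i)_{i\in I}$
multiplies the Gram determinant by $1-|Q_I\mathbf e_j|^2$. Hence the independent sets $I$ and the sets
$X_I$ are determined by the signs of at most $4kN^r$ polynomials of degree at most $2r$ in $Nk$ variables.
By Warren's theorem there are at most $(64erN^{r-1})^{Nk}\le N^{rNk}$ possible systems $(X_I)$.

Fix one system and draw the words independently and uniformly. Given the earlier letters of a word, the
next one lies in $X_I$ or is a repetition with probability at most $3d^3/k$. So a word is covered with
probability at most
\[
2N^r\,2^d(3d^3/k)^{d/2}\le2N^rk^{-d/4}=2N^{-r}.
\]
The probability that at least $\nu/4$ words are covered is at most
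$2^\nu(2N^{-r})^{\nu/4}\le N^{-r\nu/8}<N^{-rNk}$. A union bound over the systems finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the words of Lemma \ref{lem:words}. Each word gets a path with one vertex for each of its $d$
positions. Each letter gets a path with a root and one further vertex for each occurrence of that letter.
Join each position to the corresponding occurrence by an edge of weight $k/(\nu d)$. Give the path edges
weight $1/\theta$, where $0<\theta\le1$. Each root has mass $1$ and ground weight $1$. All other vertices have
mass $\theta$ and ground weight $0$. The degrees are at most three, and $n=2\nu d+k\le3\nu d\le k^{b+2}$.

For a vector $f$, let $z\in\R^k$ collect its values at the roots, and let $f_x$ be its value at a chosen
representative of the path of the word $x$. Let $\theta\to0$. Every $o(1)$ below is uniform in $f$, $P$ and
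the representatives. The entries of $f$ are bounded by a multiple of $\|f\|_A$ that does not depend on
$\theta$, and the oscillation of $f$ on each path is $o(1)\|f\|_A$. Consequently
\begin{align}
|z|^2&\le\|f\|^2\le|z|^2+o(1)\|f\|_A^2,\label{eq:low1}\\
(1+o(1))\|f\|_A^2&\ge z^T\Sigma z+\frac k\nu\sum_x(f_x-\mu_x\cdot z)^2,\label{eq:low2}
\end{align}
where $\Sigma=I+\frac k\nu\sum_x(\diag\mu_x-\mu_x\mu_x^T)$ has trace at most $2k$. The vector that is constant on
each path and has $f_x=\mu_x\cdot z$ has energy $z^T\Sigma z$. By the min-max principle,
$\sum_{i\le k}\lambda_i\le\tr\Sigma$. Applying \eqref{eq:low1} on the subspace $z=0$ shows that
$\lambda_{k+1}\to\infty$, so $\lambda_{k+1}\ge\Lambda\lambda_k$ for small $\theta$.

Suppose that an admissible $P$ has $\widetilde\lambda_i<(1+1/(256d))\lambda_i$ for all $i\le k$. Let the columns
of $PY$ be its first $k$ orthonormal Ritz vectors, and let $Z\in\R^{k\times k}$ consist of the rows of $PY$ at
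the roots. By \eqref{eq:low1}, $Z^TZ=I+o(1)$, and hence $ZZ^T=I+o(1)$. Take the rows of $YZ^{-1}$, padded with
zero vectors, as the dictionary.

In each word path choose the representative whose row of $P$ is sparsest. Since $P$ has at most $3s\nu d$
nonzeros, at least $\nu/2$ representatives have at most $r=6s$ nonzeros. Let $y_x^T$ be the row of
$PYZ^{-1}$ at the representative of $x$. By Lemma \ref{lem:words}, $|y_x-\mu_x|^2\ge1/(16d)$ for at least
$\nu/4$ words. Each Ritz vector satisfies $f_x=y_x\cdot z$. Summing \eqref{eq:low2} over the $k$ Ritz vectors
gives
\[
(1+o(1))\sum_{i\le k}\widetilde\lambda_i\ge\tr\Sigma+\frac k\nu\sum_x|y_x-\mu_x|^2
\ge\tr\Sigma+\frac k{64d}\ge\Big(1+\frac1{128d}\Big)\sum_{i\le k}\lambda_i .
\]
This is a contradiction when $\theta$ is small.
\end{proof}

\begin{remark}
Take $b=2$ and $\Lambda$ large. For small $\eps$ and $k\ge C\eps^{-6}$, the estimate \eqref{eq:main} then
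requires order $1/\eps$ nonzeros per row, while Theorem \ref{thm:main} uses $O(\eps^{-1}\log^2k)$.

The theorem also bounds $\eta_\K$ from below. If $\mathcal P_\K$ is the energy projection onto $\K$, then
$L^{-1}-\mathcal P_\K L^{-1}$ is self-adjoint with norm $\eta_\K^2$. Weyl's inequality gives
$1/\lambda_i-1/\widetilde\lambda_i\le\eta_\K^2$. In the example, therefore,
$\eta_\K^2\ge\Lambda/(257d\,\lambda_{k+1})$ for every admissible $P$, and $\Lambda$ is arbitrary.
\end{remark}

The second result shows that the logarithm in $\tau$ is needed, up to a factor $\log\log k$ when the rows have
polylogarithmically many nonzeros.

\begin{proposition}\label{prop:cube}
For all integers $k\ge2$ and $b,s\ge1$ there is a problem \eqref{eq:evp} with the following property. If $P$
has at most $k^b$ columns and at most $s$ nonzeros per row, and its range has the
$(\eps,\tau)$-approximation property with $\eps\le1/8$, then
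\[
\tau\ge\frac{\log k}{32\log(28bs^2)\,\lambda_{k+1}} .
\]
\end{proposition}

\begin{proof}
Let $d=\lceil12bs^2\log k\rceil\le14bs^2\log k$, $V=\{-1,1\}^d$ and $m_x=2^{-d}$. Put
$Lf(x)=f(x)+\frac12\sum_y(f(x)-f(y))$, where $y$ runs over the neighbors of $x$ in the cube. The eigenvalues
are $1+j$ with multiplicity $\binom dj$. For $j=\lambda_{k+1}-1$ and $\gamma=28bs^2$,
\[
k\le\sum_{l\le j}\binom dl\le\gamma^j(1+1/\gamma)^d\le\gamma^j\sqrt k .
\]
So $\lambda_{k+1}\ge\log k/(2\log\gamma)$.

Group the rows of $P$ into at most $k^{bs}$ classes, such that the rows in one class $X$ are supported in a
common set of at most $s$ columns. Then $\K$ lies in the orthogonal sum $\K^+$ of its restrictions to the
classes, each of dimension at most $s$. Write $m(X)=\sum_{x\in X}m_x$. For a unit vector $a\in\R^d$ we have the
subgaussian bound $\sum_xm_xe^{(a\cdot x)^2/4}\le\sqrt2$. If $\phi$ is supported in $X$ and $\|\phi\|=1$, the
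inequalities of Cauchy--Schwarz and Jensen give
\[
\sum_{i\le d}(\phi,x_i)^2=\max_{|a|=1}(\phi,a\cdot x)^2\le4m(X)\log\frac{\sqrt2}{m(X)} .
\]
Sum this over an orthonormal basis of $\K^+$ adapted to the classes. The result is at most
$4s\log(\sqrt2k^{bs})\le6bs^2\log k\le d/2$. Hence some coordinate function $f=x_i$ satisfies
$\|f-v\|^2\ge1/2$ for all $v\in\K$. Since $Lf=2f$ and $\|\cdot\|\le\|\cdot\|_A$, inequality \eqref{eq:ap} gives
$1/2\le2\eps+4\tau$. Thus $\tau\ge1/16$.
\end{proof}

\begin{remark}
The sign condition on $A$ cannot be dropped from Theorem \ref{thm:main}. On the cube with $d=k$, let $L$ be the
identity on the $k$ coordinate functions and $\Lambda\ge1$ times the identity on their orthogonal complement. If
$12bs^2\log k\le k$, the last argument gives $\eps+\tau\ge1/2$, however large $\lambda_{k+1}=\Lambda$ is.
\end{remark}

\section{Concluding remarks}

For symmetric M-matrices with diagonal mass, the two criteria of \cite{HHXYY} can be met together on every
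graph. Up to logarithmic factors, $k$ basis functions with overlap $s$ reproduce the low eigenvalues with
relative error $1/s+\lambda_i/\lambda_{k+1}$, and the term $1/s$ cannot be improved in the worst case when $k$ is
large compared with $s$. The same quantity, together with the gap of the wanted eigenvalues, bounds the
convergence factor of the shifted inverse power method.

Three questions remain open. We do not know whether $O(k)$ columns suffice in Theorem \ref{thm:main}, nor which
power of $\log k$ is needed in the row count. We also do not know whether the prolongation can be computed in
nearly linear time, since even for given aggregates Algorithm \ref{alg:sparse} uses one linear solve per
aggregate.

\begin{thebibliography}{99}
\bibitem{AhlswedeWinter} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels,
IEEE Trans. Inform. Theory, 48 (2002).
\bibitem{Alon} N. Alon, Tools from higher algebra, in Handbook of Combinatorics, Elsevier, 1995.
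\bibitem{AroraKale} S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs,
STOC 2007.
\bibitem{BCKFH} J. Brannick, F. Cao, K. Kahl, R. Falgout and X. Hu, Optimal interpolation and compatible
relaxation in classical algebraic multigrid, arXiv:1703.10240.
\bibitem{DWXZ} H. Dang, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for augmented subspace method,
arXiv:2106.00548.
\bibitem{HHXYY} Y. He, Q. Hong, H. Xie, M. Yue and C. You, Energy error estimates of subspace projection method
and multigrid algorithms for eigenvalue problems, arXiv preprint, May 2017.
\bibitem{HuVassilevski} X. Hu and P. S. Vassilevski, Modifying AMG coarse spaces with weak approximation
property to exhibit approximation in energy norm, SIAM J. Matrix Anal. Appl., 40 (2019).
\bibitem{KLLOT} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan, Improved Cheeger's
inequality: analysis of spectral partitioning algorithms through higher order spectral gap, arXiv:1301.5584.
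\bibitem{LOT} J. R. Lee, S. Oveis Gharan and L. Trevisan, Multi-way spectral partitioning and higher-order
Cheeger inequalities, arXiv:1111.1055.
\bibitem{LiElGamal} C. T. Li and A. El Gamal, Strong functional representation lemma and applications to coding
theorems, IEEE Trans. Inform. Theory, 64 (2018).
\bibitem{LiSchild} H. Li and A. Schild, Spectral subspace sparsification, FOCS 2018.
\bibitem{YLi} Y. Li, A sharp higher-order Cheeger inequality, arXiv:2609.35369.
\bibitem{LinXie} Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue problems, Math. Comp., 84
(2015).
\bibitem{Loukas} A. Loukas, Graph reduction with spectral and cut guarantees, J. Mach. Learn. Res., 20 (2019).
\bibitem{MalqvistPeterseim} A. M{\aa}lqvist and D. Peterseim, Computation of eigenvalues by numerical upscaling,
arXiv:1212.0090.
\bibitem{MettuPlaxton} R. R. Mettu and C. G. Plaxton, The online median problem, SIAM J. Comput., 32 (2003).
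\bibitem{NapovNotay} A. Napov and Y. Notay, An algebraic multigrid method with guaranteed convergence rate,
SIAM J. Sci. Comput., 34 (2012).
\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse
Fonctionnelle, \'Ecole Polytechnique, 1980--1981.
\bibitem{StrangFix} G. Strang and G. J. Fix, An Analysis of the Finite Element Method, Prentice-Hall, 1973.
\bibitem{VMB} P. Van\v{e}k, J. Mandel and M. Brezina, Algebraic multigrid by smoothed aggregation for second and
fourth order elliptic problems, Computing, 56 (1996).
\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc.,
133 (1968).
\bibitem{XieZhangOwhadi} H. Xie, L. Zhang and H. Owhadi, Fast eigenpairs computation with operator adapted
wavelets and hierarchical subspace correction, arXiv:1806.00565.
\bibitem{XuZikatanov} J. Xu and L. Zikatanov, Algebraic multigrid methods, Acta Numer., 26 (2017).
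\end{thebibliography}

\end{document}
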